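\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\mathscr E}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The GOE Component of Dyson Brownian Motion for Real Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V$ be a real $M\times N$ matrix with $M\geq N$, and let $W$ be Gaussian. We ask when the singular values of $V+\sqrt t\,W$ can be coupled to equal the eigenvalues of $A+\sqrt s\,G$, where $G$ is a GOE matrix and $A$ is an independent random symmetric matrix. Put $d=M-N+1$ and $\rho=sM/(td)$. For every $V$ we construct a coupling that fails with probability at most $(C\rho)^{d/2}$. For $V=0$ we show that every coupling fails with probability at least $(c\min(\rho,1))^{d/2}$, and with probability close to one if $\rho$ is large and $s\leq t$. If $M/N$ is bounded, the singular values of $V$ are bounded away from zero and $t$ is small, one can take $s=t-Ct^2$ with failure probability $Ce^{-cN}$.
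\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The dynamical approach to the universality of eigenvalue statistics rests on one principle: a symmetric matrix with an independent GOE summand inherits the local behavior of the GOE. Landon and Yau \cite{LY} and Landon, Sosoe and Yau \cite{LSY} proved this for regular initial data, once the summand has run for a time $N^{-1+\e}$. For a covariance matrix $H^*H$ the natural perturbation is $H=V+\sqrt t\,W$, with $W$ a rectangular Gaussian matrix. This has no visible GOE summand, and neither does its linearization
\[
X=\begin{pmatrix}0&H\\ H^*&0\end{pmatrix}.
\]

Yang \cite{Y} proposed to bridge this difference by comparing the spectrum of $X$ with the Wigner flow, through the short-range cutoff of \cite{LSY}. Corollary 5.4 of \cite{Y} states that a mesoscopic window of bulk eigenvalues stays within $N^{-1-\delta}$ of a Wigner flow during a time $N^{-1+\omega_1}$. The initial data must be regular and, when $M>N$, separated from zero. The cutoff error hides all finer scales, which is why only weak level repulsion is deduced there. Later work treats the singular value flow by separate analyses at the hard edge \cite{CL,Wa} and at the soft edge \cite{DY}.

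We determine how far this comparison can be pushed at a fixed time, when the Wigner flow is allowed random initial data. We ask that \emph{all} the singular values be \emph{equal} to the eigenvalues of a Wigner flow at time $s$. This is possible for every $V$, with $s$ of order
\[
t\,\frac{M-N+1}{M},
\]
outside an event whose probability is exponentially small in $M-N+1$. For $V=0$, neither the order of $s$ nor the order of the exponent can be improved. For bounded aspect ratio and the separated data of \cite{Y}, the Wigner flow can run for the time $t-O(t^2)$, with $t$ as large as a small constant and with no regularity assumption.

The closest total variation results that we know concern the case $V=0$ with a scalar matrix $A$. A Wishart matrix is close to a shifted GOE matrix exactly when $M\gg N^3$ \cite{JL,BDER}; see \cite{RR,Me} for refinements. Allowing a random summand gives an exponentially accurate statement for the square root of a Wishart matrix, with any mean, already when $M\geq(1+\e)N$. The idea of extracting a Gaussian summand by reversing the heat flow comes from \cite{EPRSY}, where it is applied to the entries of a Wigner matrix for polynomially small times. Unexpected decompositions of a similar kind are known in free probability \cite{BV}.

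Our construction starts from the fact that the Jacobian of the real polar decomposition is the restriction of a harmonic polynomial on a larger matrix space. This reverses the heat flow exactly, up to the event that an auxiliary Brownian motion leaves a convex cone. After a Doob transform, the auxiliary motion is a Dyson Brownian motion started from the spectrum of $X$, in which the $M-N$ trivial eigenvalues also move. We show that they stay away from the nontrivial ones, and Gaussian isoperimetry turns this into the coupling. The lower bounds use the symmetry and log-convexity of spherical integrals. No result of \cite{Y} is used in the proofs.

\subsection{Notation}
Throughout, $M\geq N\geq1$, $\nu=M-N$ and $d=\nu+1$. Eigenvalues and singular values are listed in increasing order. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

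\section{Matrix dynamics and the GOE component}

Let $V$ be a deterministic real $M\times N$ matrix and let $W$ have independent $\mathcal N(0,1/N)$ entries. We write
\[
H=V+\sqrt t\,W,\qquad Y=(H^*H)^{1/2},
\]
and denote the singular values of $H$ by $y_1\leq\dots\leq y_N$. Let $G$ be the real symmetric $N\times N$ matrix with density proportional to $\exp(-N\Tr G^2/2)$. With this normalization the covariance flow and the Wigner flow are
\begin{align*}
dy_i&=\frac{dB_i}{\sqrt N}+\frac1{2N}\Big(\sum_{j\neq i}\Big(\frac1{y_i-y_j}+\frac1{y_i+y_j}\Big)+\frac{\nu}{y_i}\Big)dt,\\
d\lambda_i&=\frac{dB_i}{\sqrt N}+\frac1{2N}\sum_{j\ne i}\frac{ds}{\lambda_i-\lambda_j}.
\end{align*}
Their noise and short-range interactions agree, as in \cite{Y}.

\begin{definition}
Let $\err(V,t,s)$ be the infimum, over random real symmetric matrices $A$ independent of $G$, of the total variation distance between the law of $(y_1,\dots,y_N)$ and the law of the ordered eigenvalues of $A+\sqrt s\,G$.
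\end{definition}

Equivalently, $\err$ is the infimum over $A$ and over couplings of the probability that the two spectra differ. It is nondecreasing in $s$, because part of the GOE summand can be absorbed into $A$.

\subsection{Main results: exact comparison and its limits}
Every upper bound below is proved in the stronger form in which the matrices $Y$ and $A+\sqrt s\,G$ are compared.

\begin{theorem}\label{thm:main}
Let $s,t>0$ and $\rho=sM/(td)$. Then
\begin{equation}\label{eq:main}
\big(c\min(\rho,1)\big)^{d/2}\ \leq\ \err(0,t,s)\ \leq\ \sup_V\err(V,t,s)\ \leq\ (C\rho)^{d/2}.
\end{equation}
\end{theorem}

Above the threshold $\rho\asymp1$, the two laws become nearly singular.

\begin{theorem}\label{thm:singular}
There is an absolute constant $C_0$ such that, if $s\leq t$ and $\rho\geq C_0$, then
\[
\err(0,t,s)\geq1-C\exp\big(-c(sM/t)^2\big).
\]
\end{theorem}

If the initial data avoid the origin, almost all of the time $t$ can be kept. For a matrix $V$ of rank $N$ with singular values $v_j$, define
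\begin{equation}\label{eq:Theta}
\Theta(V)=\sum_{j=1}^N\frac1{v_j^2}+\frac{\nu}{v_1^2}.
\end{equation}
We define $\Theta(Y)$ by the same formula with the same $\nu$, so that $\Theta(Y)=\Theta(H)$.

\begin{theorem}\label{thm:short}
Suppose $V$ has rank $N$ and $0<t\leq\theta\leq cN/\Theta(V)$. Then
\[
\err\Big(V,t,\frac{t\theta}{t+\theta}\Big)\leq C\exp\big(-cNv_1^2/\theta\big).
\]
\end{theorem}

For data separated from zero, this gives a loss of time of order $t^2$. The second part of the next result shows that a sufficiently smaller loss forces a polynomial error in $t$.

\begin{theorem}\label{thm:sep}
Fix $\alpha\geq1$ and $\e>0$, and suppose $2\leq M\leq\alpha N$. With constants depending only on $\alpha$ and $\e$, the following hold for $0<t\leq c$.
\begin{enumerate}
\item If $v_1\geq\e$, then $\err(V,t,t-Ct^2)\leq Ce^{-cN}$.
\item If $\|V\|\leq1/\e$, then $\err(V,t,t-ct^2)\geq ct/\log(1/t)$.
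\end{enumerate}
\end{theorem}

\subsection{Applications to random matrix ensembles}
If $M\geq(1+\e)N$, Theorem \ref{thm:main} gives a GOE component $s=c_\e t$ with error $e^{-c_\e M}$, for every $V$ and every $t$. If $M=N$, the worst-case error is of order $\min(1,\sqrt{Ns/t})$.

For every Borel set $\mathcal B\subset\R^N$, conditioning on $A$ gives
\[
\PP(y\in\mathcal B)\leq\sup_{A_0}\PP\big(\lambda(A_0+\sqrt s\,G)\in\mathcal B\big)+\err(V,t,s),
\]
where $A_0$ runs over deterministic symmetric matrices. Estimates for the deformed GOE that are uniform in the deformation therefore pass to the covariance flow, with this additive error. Examples are the Wegner and Minami bounds of \cite{APSSS} and the gap bounds of \cite{MV}.

Our comparison is at one time, and we assert no regularity for $A$. The lower bounds concern the whole spectrum, so they do not exclude comparisons confined to a bulk window.

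\section{A harmonic extension of the polar Jacobian}

From now on, except in the proofs of the two parts of Theorem \ref{thm:sep}, we absorb the factor $1/N$ into $t$, $s$ and $\theta$. Thus $W$ and $G$ are standard Gaussian vectors for the Hilbert--Schmidt norm. This does not change $s/t$ or $\rho$.

\subsection{The polar decomposition}
Write $H=OY$, where $O^*O=I_N$ and $Y>0$. Up to a constant, Lebesgue measure factors as $J(Y)\,dY\,dO$, where $dO$ is the invariant measure and
\[
J(Y)=\prod_jy_j^{\nu}\prod_{i<j}(y_i+y_j).
\]
Indeed, $dH$ is proportional to $(\det S)^{(\nu-1)/2}\,dS\,dO$ for $S=Y^2$ \cite[Chapter 2]{Mu}, and $dS=\prod_{i\leq j}(y_i+y_j)\,dY$. Put $V_O=(O^*V+V^*O)/2$. The difference $|OY-V|^2-|Y-V_O|^2$ depends only on $O$. Hence, for a finite measure $\varpi$, the law of $(O,Y)$ is
\begin{equation}\label{eq:polar}
\varpi(dO)\,J(Y)\mathbf 1_{Y>0}\,\gamma_t(Y-V_O)\,dY,
\end{equation}
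where $\gamma_t$ is the density of $\sqrt t\,G$.

\subsection{The extension}
Let $\mathscr X$ be the Euclidean space of pairs $(Z,L)$, where $Z$ is an $N\times N$ Hermitian matrix and $L$ is a purely imaginary $\nu\times\nu$ Hermitian matrix. Its squared norm is $\Tr Z^2+\frac12\Tr L^2$. Write $\nu=2m+\iota$ with $\iota\in\{0,1\}$. Let $z_1,\dots,z_N$ be the eigenvalues of $Z$. Those of $L$ are $\pm w_1,\dots,\pm w_m$, together with $0$ if $\iota=1$. When $\nu\le1$ we have $\|L\|=0$.

The Hermitian operator
\[
(Z\otimes I+I\otimes Z)\big|_{\Lambda^2\mathbb C^N}\ \oplus\ (Z\otimes I_\nu-I_N\otimes L)
\]
depends linearly on $(Z,L)$. Let $\Omega$ be the open convex set on which it is positive definite. Its determinant is the polynomial
\begin{equation}\label{eq:J}
\J(Z,L)=\prod_{i<j}(z_i+z_j)\prod_{j=1}^N\Big(z_j^{\iota}\prod_{l=1}^m(z_j^2-w_l^2)\Big).
\end{equation}
(If $M=N=1$, then $\J=1$ and $\Omega=\mathscr X$.) The function $\J$ is positive and log-concave on $\Omega$ and vanishes on $\partial\Omega$. Moreover $\J(Y,0)=J(Y)$, and $z_1>\|L\|$ implies $(Z,L)\in\Omega$.

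Let $\zeta=(z_1,\dots,z_N,w_1,\dots,w_m)$ and $x_a=\zeta_a^2$.

\begin{lemma}\label{lem:harmonic}
The polynomial $\J$ is harmonic on $\mathscr X$. On smooth functions of $x$ that are symmetric within each of the two groups of variables, the operator $\mathscr L=\frac12\Delta+\nabla\log\J\cdot\nabla$ acts at generic points as
\begin{equation}\label{eq:gen}
\mathscr L=\sum_a\Big[2x_a\partial_{x_a}^2+\Big(1+2\iota+\sum_{b\neq a}\frac{4x_a}{x_a-x_b}\Big)\partial_{x_a}\Big].
\end{equation}
\end{lemma}

\begin{proof}
On conjugation-invariant functions, the Laplacian of a compact Lie algebra is $\Delta f=\pi^{-1}\Delta_\zeta(\pi f)$, where $\pi$ is the product of the positive roots \cite{HC}. For $\mathscr X\cong\mathfrak u(N)\oplus\mathfrak{so}(\nu)$ this product is
\[
\pi=\prod_{i<j}(z_j-z_i)\prod_{k<l}(w_l^2-w_k^2)\prod_lw_l^\iota .
\]
By \eqref{eq:J},
\[
\Pi:=\pi\J=\pm\prod_{a<b}(\zeta_b^2-\zeta_a^2)\prod_a\zeta_a^\iota .
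\]
The polynomial $\Delta_\zeta\Pi$ is antisymmetric and has the same parity as $\Pi$ in each variable, so it is divisible by $\Pi$. Its degree is lower, so it vanishes. Thus $\Delta\J=0$. It follows that
\[
\mathscr Lf=\frac{\Delta(\J f)}{2\J}=\frac{\Delta_\zeta(\Pi f)}{2\Pi}=\tfrac12\Delta_\zeta f+\nabla_\zeta\log|\Pi|\cdot\nabla_\zeta f,
\]
and the substitution $x_a=\zeta_a^2$ gives \eqref{eq:gen}.
\end{proof}

\section{Dyson Brownian motion: separation from the trivial eigenvalues}

\subsection{Statement of the estimate}
Fix $\theta>0$ and a real symmetric $Y>0$. Let $\omega_r=(Z_r,L_r)$, $0\leq r\leq\theta$, be standard Brownian motion in $\mathscr X$ started at $(Y,0)$. By Lemma \ref{lem:harmonic}, $\J(\omega_r)$ is a martingale. Stopping it on $\partial\Omega$ gives
\begin{equation}\label{eq:stop}
J(Y)=\E\big[\J(\omega_\theta)\,\mathbf 1\{\omega_r\in\Omega\text{ for all }r\leq\theta\}\big].
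\end{equation}
Let $\PP_Y$ be the probability measure whose density is the integrand in \eqref{eq:stop} divided by $J(Y)$. Under $\PP_Y$ the path stays in $\Omega$ and, by Girsanov's theorem, has generator $\mathscr L$.

\begin{remark}
The operator \eqref{eq:gen} is the classical generator of the squared eigenvalues of an imaginary antisymmetric Brownian matrix of size $M+N$; see \cite{Gr}. Our initial condition is the spectrum of the linearization $X$, and the $\pm w_l$ emerge from its trivial eigenvalues. We do not need this identification.
\end{remark}

Define the least separation along the path by
\[
D=\min_{0\leq r\leq\theta}\big(z_1(r)-\|L_r\|\big).
\]
It is $\sqrt2$-Lipschitz for the supremum norm on $\mathscr X$-valued paths.

\begin{prop}\label{prop:sep}
If $\theta\,\Theta(Y)\leq1/400$, then $\PP_Y(D<y_1/8)\leq2\exp(-y_1^2/(512\theta))$.
\end{prop}

\subsection{Proof of the estimate}
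We first show that
\begin{equation}\label{eq:half}
\PP_Y(D\geq y_1/4)\geq\tfrac12 .
\end{equation}
We use a Stieltjes transform at a moving point as a barrier, in the spirit of \cite{BSS,HL}.

Let $I$ be either the set of $z$-indices or the set of $w$-indices. Put $f_a=(x_a-u)^{-1}$, $F_k=\sum_{a\in I}f_a^k$ and $F=F_1$, so that $\partial_uF=F_2$. The identities $x_af_a=1+uf_a$ and $f_a-f_b=-(x_a-x_b)f_af_b$ give
\begin{equation}\label{eq:identities}
\begin{aligned}
\sum_{a\in I}2x_a\partial_{x_a}^2F&=4F_2+4uF_3,\\
\sum_{a\neq b\in I}\frac{2x_a}{x_a-x_b}\partial_{x_a}F&=F^2-F_2+2u(FF_2-F_3).
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{eq:LF}
\mathscr LF=2F^2+4uFF_2+(1-2\iota)F_2-\sum_{a\in I,\ b\notin I}\frac{4x_af_a^2}{x_a-x_b}.
\end{equation}
Both sides are continuous functions of the matrices, so this remains valid when eigenvalues within a group coincide.

Consider
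\[
F^+=\sum_j\frac1{z_j^2-u^+},\qquad F^-=\sum_l\frac1{u^--w_l^2},
\]
in the region where $u^\pm>0$ and all the summands are positive. Let $F_2^\pm$ be the sums of the squared summands, so $F_2^\pm\leq(F^\pm)^2$. On $\Omega$ we have $z_j^2>w_l^2$, which fixes the sign of the last sum in \eqref{eq:LF} for each group. We obtain
\begin{equation}\label{eq:drift}
\mathscr LF^+\leq3(F^+)^2+4u^+F^+F_2^+,\qquad \mathscr LF^-\leq4u^-F^-F_2^- .
\end{equation}

Set $\kappa=32\Theta(Y)$ and move the two points according to
\[
u_r^+=\tfrac12y_1^2e^{-4\kappa r},\qquad u_r^-=\tfrac1{16}y_1^2e^{4\kappa r}.
\]
Let $U_r$ be the value of $F^++F^-$ at time $r$. Then
\[
U_0\leq2\sum_jy_j^{-2}+16m\,y_1^{-2}\leq\kappa/4 .
\]
Let $\sigma$ be the first time at which $U_r=\kappa$. No denominator vanishes up to time $\sigma$. The motion of $u^\pm$ adds $-4\kappa u^\pm F_2^\pm$ to the drifts in \eqref{eq:drift}, so the drift of $U$ is at most $3\kappa^2$ before $\sigma$. The stopped process is bounded, and hence
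\[
\kappa\,\PP_Y(\sigma\leq\theta)\leq\E_YU_{\theta\wedge\sigma}\leq\kappa/4+3\kappa^2\theta\leq\kappa/2,
\]
where we used $\kappa\theta\leq0.08$. On the event $\sigma>\theta$, continuity gives $z_1(r)>\sqrt{u_r^+}\geq0.6\,y_1$ and $\|L_r\|<\sqrt{u_r^-}\leq0.3\,y_1$ for all $r\leq\theta$. This proves \eqref{eq:half}.

We now amplify \eqref{eq:half} by log-concavity. Let $\PP^{(n)}$ be Wiener measure weighted by $\J(\omega_\theta)$ and by the indicator that $\omega_r\in\Omega$ for all $r=j\theta2^{-n}$, $0\leq j\leq2^n$, and then normalized. A Brownian path that hits $\partial\Omega$ immediately crosses a supporting hyperplane. So these indicators decrease almost surely to the one in \eqref{eq:stop}, and $\PP^{(n)}\to\PP_Y$ in total variation.

Let $D_n$ be the least separation over the same grid. It is a $\sqrt{2\theta}$-Lipschitz function of the normalized increments. Under $\PP^{(n)}$ these increments have a log-concave density with respect to the standard Gaussian measure. By \eqref{eq:PL},
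\[
\PP^{(n)}(D_n\geq y_1/4)\ \PP^{(n)}(D_n<y_1/8)\leq\exp\big(-y_1^2/(512\theta)\big).
\]
Since $D_n\downarrow D$, Proposition \ref{prop:sep} follows from \eqref{eq:half} on letting $n\to\infty$. \qed

\section{Exact comparison: proof of the upper bounds}

\subsection{The coupling}

\begin{prop}\label{prop:coupling}
Let $t,\theta>0$ and $s=t\theta/(t+\theta)$. For every $V$ there is a random symmetric matrix $A$, independent of $G$, such that
\begin{equation}\label{eq:master}
d_{\rm TV}(Y,A+\sqrt s\,G)\leq4\,\PP\big(\theta\,\Theta(H)>\tfrac1{400}\big)+12\,\E\exp\big(-y_1^2/(512\theta)\big).
\end{equation}
\end{prop}

\begin{proof}
Given $O$, let $\Q_O$ be the following Gaussian law on paths. Sample $Y$ with density $\gamma_t(Y-V_O)$, and run standard Brownian motion $\omega$ in $\mathscr X$ from $(Y,0)$ for time $\theta$. Define
\[
\mathcal S=\{Y>0,\ \omega_r\in\Omega\text{ for all }r\leq\theta\},\qquad
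\PP(dO,d\omega)=\J(\omega_\theta)\mathbf 1_{\mathcal S}\,\varpi(dO)\,\Q_O(d\omega).
\]
By \eqref{eq:polar} and \eqref{eq:stop}, $\PP$ is a probability measure under which $(O,Y)$ has the law of the polar decomposition of $H$. Given $(O,Y)$, the path has law $\PP_Y$. Note also that $\{D>0\}\subset\mathcal S$.

We now condition instead on $\Xi=(O,\omega_\theta)$. Let $\Q_\Xi$ denote $\Q_O$ conditioned on $\omega_\theta$. Under $\Q_O$, the entrywise real part $\operatorname{Re}Z_\theta$ is $Y$ plus an independent copy of $\sqrt\theta\,G$. The remaining coordinates of $\omega_\theta$ are independent of these two matrices. Under $\Q_\Xi$, therefore, $Y$ has the law of $A+\sqrt s\,G$, where
\[
A=\frac{\theta V_O+t\operatorname{Re}Z_\theta}{t+\theta}.
\]
We give $A$ its law under $\PP$. The weight $\J(\omega_\theta)$ is a function of $\Xi$, so $\PP(\,\cdot\mid\Xi)=\Q_\Xi(\,\cdot\mid\mathcal S)$. Writing $a=\Q_\Xi(\mathcal S)$, which is $\PP$-almost surely positive, we obtain
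\begin{equation}\label{eq:TVa}
d_{\rm TV}(Y,A+\sqrt s\,G)\leq\E_\PP(1-a).
\end{equation}

Proposition \ref{prop:sep} describes the path conditioned on $\mathcal S$, whereas \eqref{eq:TVa} requires the unconditioned probability of $\mathcal S$. Isoperimetry connects the two. Fix $\Xi$. Under $\Q_\Xi$, each unit linear functional of $\omega_r$ has variance at most
\[
(1-r/\theta)^2s+r(1-r/\theta)\leq\theta.
\]
Hence $D$ is $\ell$-Lipschitz along the Cameron--Martin space, with $\ell=\sqrt{2\theta}$. Let $\mu$ be a median of $D_+/\ell$ under $\Q_\Xi(\,\cdot\mid\mathcal S)$, where $D_+=\max(D,0)$. We claim that
\begin{equation}\label{eq:claim}
1-a\leq e^{1/2}e^{-\mu^2/4}.
\end{equation}
This is trivial for $\mu<1$. Suppose $\mu\geq1$, let $\Phi$ be the standard normal distribution function, and put $x=\Phi^{-1}(a/2)$. Since $\Q_\Xi(D\geq\mu\ell)\geq a/2$, inequality \eqref{eq:Borell} gives
\[
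2\Phi(x)=a\geq\Q_\Xi(D>0)\geq\Phi(x+\mu).
\]
If $x\leq-1$, log-concavity of $\Phi$ would give $\Phi(x+1)/\Phi(x)\geq\Phi(0)/\Phi(-1)>3$, a contradiction. Thus $a\geq\Phi(\mu-1)$ and $1-a\leq e^{-(\mu-1)^2/2}$, which implies \eqref{eq:claim}.

With conditional probability at least $1/2$ we have $D_+\leq\mu\ell$. So \eqref{eq:claim} yields
\[
1-a\leq4\,\E_\PP\big[e^{-D_+^2/(8\theta)}\,\big|\,\Xi\big].
\]
Average this bound, and evaluate the result by conditioning on $(O,Y)$. If $\theta\,\Theta(Y)\leq1/400$, Proposition \ref{prop:sep} gives $\E_Ye^{-D_+^2/(8\theta)}\leq3e^{-y_1^2/(512\theta)}$. Otherwise this expectation is at most $1$. Together with \eqref{eq:TVa}, this proves \eqref{eq:master}.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:main}}
We may assume $\rho\leq1/2$. Since $d\leq M$, we then have $s\leq t/2$, and $\theta=st/(t-s)\leq2s$. Put $\xi=1/(\theta\,\Theta(H))$. Lemma \ref{lem:tail} gives
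\[
\PP(\xi\leq x)\leq(C\rho x)^{d/2}\qquad(x>0).
\]
Taking $x=400$ bounds the first term of \eqref{eq:master}. For the second, $\Theta(H)\geq d/y_1^2$ implies $y_1^2/\theta\geq d\xi$, and
\[
\E e^{-d\xi/512}=\int_0^\infty e^{-v}\,\PP(\xi\leq512v/d)\,dv\leq(C\rho/d)^{d/2}\,\Gamma(d/2+1)\leq(C\rho)^{d/2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:short} and Theorem \ref{thm:sep}(1)}
In the present normalization the hypothesis reads $t\leq\theta\leq c/\Theta(V)$. Realize $H$ as standard matrix Brownian motion from $V$ at time $t$. Its squared singular values have generator \cite{Br}
\[
\mathscr L'=\sum_a\Big[2x_a\partial_{x_a}^2+\Big(d+\sum_{b\neq a}\frac{2x_a}{x_a-x_b}\Big)\partial_{x_a}\Big].
\]
For $0<u<x_1$, the identities \eqref{eq:identities} give
\[
\mathscr L'F=F^2+(3-d)F_2+2uFF_2+2uF_3\leq3F^2+4uFF_2.
\]
This is the first inequality in \eqref{eq:drift}. Apply the stopping argument that follows it, with $\kappa=32\Theta(V)$ and $u_r=\frac12v_1^2e^{-4\kappa r}$. With probability at least $1/2$ we get
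\[
y_1\geq v_1/2,\qquad\sum_jy_j^{-2}\leq32\Theta(V).
\]
By \eqref{eq:PL}, outside an event of probability $2e^{-v_1^2/(64t)}$, the matrix $H$ is within distance $v_1/4$ of a matrix with these two properties. Each singular value of $H$ is then at least half of the corresponding one for that matrix. Hence $y_1\geq v_1/4$ and $\Theta(H)\leq144\Theta(V)$. Inserting this in \eqref{eq:master} gives the bound $Ce^{-cv_1^2/\theta}$, which is Theorem \ref{thm:short}.

For Theorem \ref{thm:sep}(1), return to the normalization of Section 2. We have $\Theta(V)\leq\alpha N/\e^2$, so we may take $\theta=c\e^2/\alpha$. Since $t\theta/(t+\theta)\geq t-t^2/\theta$, monotonicity in $s$ finishes the proof. \qed

\section{Optimality: proof of the lower bounds}

Let $A$ be any random symmetric matrix independent of $G$. By Weyl's integration formula, the ordered eigenvalues of $A+\sqrt s\,G$ have density
\begin{equation}\label{eq:q}
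q(y)=\mathcal V(y)\,e^{-|y|^2/(2s)}\varphi(y),\qquad\mathcal V(y)=\prod_{i<j}(y_j-y_i).
\end{equation}
Here, with $R$ an independent Haar orthogonal matrix, $\varphi(y)$ is a constant multiple of
\[
\E\exp\Big(\frac{\Tr(AR\operatorname{diag}(y)R^*)}{s}-\frac{|A|^2}{2s}\Big).
\]
The function $\varphi$ is finite, positive, symmetric and log-convex on $\R^N$. These are the only properties of $A$ used for $V=0$.

\subsection{The lower bound in Theorem \ref{thm:main}}
By scaling take $t=1$. By monotonicity we may assume that $\rho$ is less than a small constant; in particular $s\leq1$. The ordered singular values of $W$ have density \cite[Chapter 3]{Mu}
\begin{gather*}
p_{M,N}(y)=\mathcal Z_{M,N}^{-1}\,\mathbf 1_{y_1>0}\prod_jy_j^\nu e^{-y_j^2/2}\prod_{i<j}(y_j^2-y_i^2),\\
\mathcal Z_{M,N}=2^{MN/2-N}\pi^{-N/2}\prod_{j=1}^N\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{\nu+j}2\Big).
\end{gather*}
Write $y=(x,y')$ with $y'=(y_2,\dots,y_N)$. As in \cite{CD}, for $0<x<y_2$ we factor
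\begin{equation}\label{eq:factor}
p_{M,N}(x,y')=\frac{\mathcal Z_{M+1,N-1}}{\mathcal Z_{M,N}}\,x^\nu e^{-x^2/2}\prod_{j\geq2}\Big(1-\frac{x^2}{y_j^2}\Big)\,p_{M+1,N-1}(y').
\end{equation}
Let $g$ be a standard Gaussian vector in $\R^N$. The duplication formula gives
\begin{equation}\label{eq:ratio}
\frac{\mathcal Z_{M+1,N-1}}{\mathcal Z_{M,N}}=\frac{2^{d/2}\Gamma((N+d)/2)}{\Gamma(N/2)\Gamma(d)}=\frac{\E|g|^d}{\Gamma(d)}\geq\frac{(cM)^{d/2}}{d^d},
\end{equation}
because $\E|g|^d\geq\max\{(\E|g|)^d,\E|g_1|^d\}$ and $N+d>M$.

Put $h=\sqrt{sd}$, and let $\mathcal G$ be the set of $y'$ with $y_2\geq3h$ and $\sum_{j\geq2}y_j^{-2}\leq1/(9s)$. Apply Lemma \ref{lem:tail} to an $(M+1)\times(N-1)$ matrix at the level $1/(9s)$. For small $\rho$ it shows that $\mathcal G$ has probability at least $1/2$ under $p_{M+1,N-1}$. If $N=1$, there is no $y'$ and this step is omitted.

Fix $y'\in\mathcal G$, and regard $p=p_{M,N}$ and $q$ as functions of the first coordinate. Let $x\in[h/4,h/2]$. All three points $x-h,x,x+h$ lie below $y_2$, and $y_j-x\geq5y_j/6$. Log-convexity of $\varphi$ gives
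\begin{equation}\label{eq:three}
\frac{q(x-h)q(x+h)}{q(x)^2}\geq e^{-h^2/s}\prod_{j\geq2}\Big(1-\frac{h^2}{(y_j-x)^2}\Big)\geq e^{-2d}.
\end{equation}
On the other hand, $p(x-h)=0$, and $p(x+h)\leq5^\nu p(x)$ by \eqref{eq:factor}. It follows that
\begin{equation}\label{eq:defect}
|p-q|(x-h)+|p-q|(x)+|p-q|(x+h)\geq c^dp(x).
\end{equation}
Indeed, this is clear if $q(x)\leq p(x)/2$ or if $q(x+h)\geq2\cdot5^\nu p(x)$. In the remaining case, \eqref{eq:three} gives $q(x-h)\geq e^{-2d}p(x)/(8\cdot5^\nu)$.

Integrate \eqref{eq:defect} over $x\in[h/4,h/2]$ and $y'\in\mathcal G$. The three translated intervals are disjoint. In this range, the exponential and the product in \eqref{eq:factor} are each at least $e^{-d}$. Using \eqref{eq:ratio}, we conclude that
\[
\int|p-q|\geq c^d\,h^dM^{d/2}d^{-d}=c^d\rho^{d/2}.
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:singular}}
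We show that the bottom of a deformed GOE spectrum is unlikely to have a roughly constant density on scales below $s$. Fix $0<a<b$. For positive integers $k$ and $K=\Lambda k$ with $2K\leq N$, define
\[
\mathcal T=\{0<y_1<\dots<y_N:\ y_j\geq aj\text{ for }k\leq j\leq N,\quad y_j\leq bj\text{ for }k\leq j\leq2K\}.
\]

\begin{lemma}\label{lem:transport}
There is an integer $\Lambda=\Lambda(a,b)$ such that, if $s\geq K$, every probability density of the form \eqref{eq:q} satisfies $\int_{\mathcal T}q\leq e^{-k^2}$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $a,b$ but not on $\Lambda$, which we take large. Choose a smooth $\chi:\R\to[0,1]$ that is supported in $[a/2,3b]$ and equals $1$ on $[a,2b]$. Put $v(x)=(k^2/K)\chi(x/K)$, so that $|v'|\leq C\Lambda^{-2}\leq1/2$. Define
\[
\delta=\frac1k\sum_{j>k}v(y_j),\qquad
\Psi(y)_i=\begin{cases}y_i-\delta,&i\leq k,\\ y_i+v(y_i),&i>k.\end{cases}
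\]
The map $\Psi$ is injective and preserves the order of the coordinates. We compare $q(\Psi(y))$ with $q(y)$ for $y\in\mathcal T$.

Call an index $j$ \emph{near} if $y_j\leq8bK$, and \emph{far} otherwise. There are at most $CK$ near indices. We have $v(y_i)=0$ for $i\leq k$, and $v(y_j)=k^2/K$ for $K\leq j\leq2K$. Thus $k\leq\delta\leq Ck$. The displacements $e_i=\Psi(y)_i-y_i$ satisfy
\[
\sum_ie_i=0,\qquad\sum_i|e_i|\leq Ck^2.
\]
Every point that moves starts and ends in $[-4bK,4bK]$.

The partial sums $e_1+\dots+e_j$ are nonpositive, so $\Psi(y)$ majorizes $y$. Hence $y$ is a convex combination of permutations of $\Psi(y)$, and $\varphi(\Psi(y))\geq\varphi(y)$. The derivative of $\Psi$ is triangular, and we have
\[
\det\Psi'(y)=\prod_{j>k}(1+v'(y_j))\geq e^{-Ck^2},\qquad|\Psi(y)|^2-|y|^2\leq Ck^2K\leq Ck^2s.
\]

It remains to compare the Vandermonde factors. For a far index $j$, the mean value theorem gives points $|\eta_i|\leq4bK$ such that the logarithm of the factors containing $j$ changes by
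\[
-\sum_i\frac{e_i}{y_j-\eta_i}=-\sum_ie_i\Big(\frac1{y_j-\eta_i}-\frac1{y_j}\Big)\geq-\frac{Ck^2K}{y_j^2}.
\]
Far indices satisfy $y_j\geq\max(8bK,aj)$, so the sum of $y_j^{-2}$ over them is at most $C/K$. Their total contribution is at least $-Ck^2$.

For pairs of near indices, first apply $x\mapsto x+v(x)$. Each of the at most $CK^2$ factors is multiplied by at least $1-C\Lambda^{-2}$, so their product is multiplied by at least $e^{-Ck^2}$. Then shift the first $k$ points by $-\delta$. No factor decreases, and the factor with $i\leq k<j\leq K$ is multiplied by at least $1+k/((b+1)j)$. The logarithm of the total gain is at least $ck^2\log(\Lambda/2)$.

Combining these estimates and fixing $\Lambda$ large, we get
\[
q(\Psi(y))\det\Psi'(y)\geq e^{(c\log\Lambda-C)k^2}q(y)\geq e^{k^2}q(y).
\]
The integral of the left side over $\mathcal T$ is at most $1$.
\end{proof}

To prove Theorem \ref{thm:singular}, scale so that $t=M$. Then $s=\rho d\leq M$. Complete $\sqrt M\,W$ to an $M\times M$ matrix with independent $\mathcal N(0,M)$ entries, and let $\hat y_j$ be its singular values. Szarek's theorem \cite{Sz}, also recalled in \cite{We}, states that
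\[
\PP(cj\leq\hat y_j\leq Cj)\geq1-Ce^{-cj^2}\qquad(1\leq j\leq M/2).
\]
By interlacing, $\hat y_j\leq y_j\leq\hat y_{j+\nu}$. A union bound over $j\geq k$ therefore gives absolute constants $a,b$ such that
\begin{equation}\label{eq:typical}
\PP(y\in\mathcal T)\geq1-Ce^{-ck^2}\qquad\text{whenever }k\geq\nu\text{ and }8K\leq M.
\end{equation}
Here the lower bounds for $j>M/2$ follow from monotonicity in $j$.

Take $\Lambda$ from Lemma \ref{lem:transport}, and set $C_0=16\Lambda$ and $k=\lfloor s/(8\Lambda)\rfloor$. Then $k\geq d$ and $8K\leq s\leq M$, which also gives $2K\leq N$. By \eqref{eq:typical} and Lemma \ref{lem:transport}, the two laws give $\mathcal T$ probabilities that differ by at least $1-Ce^{-cs^2}$. \qed

\begin{remark}
The event $\mathcal T$ does not depend on $A$. In the normalization of Section 2, let $M=N$ and $s\leq t<1$, and let $V$ be an independent copy of $\sqrt{1-t}\,W$. Then $H$ has the law of $W$, so $\err(V,t,s)\to1$ in probability whenever $Ns\to\infty$. The separation from zero in Theorem \ref{thm:sep}(1) thus cannot be dropped, even for typical Gaussian initial data.
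\end{remark}

\subsection{Proof of Theorem \ref{thm:sep}(2)}
We use the normalization of Section 2. Regard $f=\sum_jy_j$ as a convex function of the standard Gaussian matrix $g=\sqrt N\,W$. Its gradient is $\sqrt{t/N}\,O$, so $|\nabla f|^2=t$. Almost everywhere,
\[
\Delta f=\frac tN\Big(\sum_{i\neq j}\frac1{y_i+y_j}+\sum_j\frac\nu{y_j}\Big)\geq\frac{t(M-1)}{2\|H\|}.
\]
The singular part of $\Delta f$ is nonnegative by convexity. Since $\E\|H\|\leq C$, Gaussian integration by parts and Jensen's inequality give
\[
\E\big[f\cdot(|g|^2-MN)\big]\geq ctM.
\]
Let $f_n$ be the component of $f$ in the $n$th Wiener chaos. The variable $|g|^2-MN$ lies in the second chaos and has variance $2MN$, so $\E f_2^2\geq ct^2$. From $t=\E|\nabla f|^2=\sum_nn\,\E f_n^2$ we obtain, for some $c_1>0$,
\[
\operatorname{Var}f\leq t-3c_1t^2.
\]

Take $s=t-c_1t^2$ and $\psi(x)=\min\{(x-\E f)^2,\ 8t\log(1/t)\}$. Then $\E\psi(f)\leq t-3c_1t^2$. The sum of the eigenvalues of $A+\sqrt s\,G$ is $\Tr A+\sqrt s\,g_0$, where $g_0$ is standard normal and independent of $A$. Shifting a centered Gaussian stochastically increases its absolute value. Hence, for small $t$,
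\[
\E\psi(\Tr A+\sqrt s\,g_0)\geq\E\min\{sg_0^2,\ 8t\log(1/t)\}\geq s-Ct^3\geq t-2c_1t^2.
\]
The two expectations differ by at least $c_1t^2$, and $0\leq\psi\leq8t\log(1/t)$. The total variation distance is therefore at least $c_1t/(8\log(1/t))$. \qed

\section{Appendix}

\subsection{Concentration and isoperimetry}
We used two standard inequalities. First, let $P$ be a probability measure with a log-concave density with respect to the standard Gaussian measure on $\R^n$. The Pr\'ekopa--Leindler inequality implies, as in \cite{Ma}, that for Borel sets $E_1,E_2$,
\begin{equation}\label{eq:PL}
P(E_1)P(E_2)\leq\exp\big(-\operatorname{dist}(E_1,E_2)^2/4\big).
\end{equation}
Second, let $Q$ be a Gaussian measure on a separable Banach space, and let $D$ be continuous and $\ell$-Lipschitz along its Cameron--Martin space. Borell's isoperimetric inequality \cite{Bo} implies, for $\mu>0$,
\begin{equation}\label{eq:Borell}
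Q(D>0)\geq\Phi\big(\Phi^{-1}(Q(D\geq\mu\ell))+\mu\big).
\end{equation}

\subsection{A tail bound for arbitrary initial data}
The following proof adapts the random test vector argument of Sankar, Spielman and Teng \cite{SST}.

\begin{lemma}\label{lem:tail}
Let $H=V+\sqrt t\,W$, where $W$ has standard normal entries. For every $V$ and every $u>0$,
\[
\PP(\Theta(H)\geq u)\leq\Big(\frac{CM}{utd}\Big)^{d/2}.
\]
\end{lemma}

\begin{proof}
Let $S=(H^*H)^{-1}$. For a fixed unit vector $e$, we have $\langle e,Se\rangle=r^{-2}$, where $r$ is the distance from $He$ to $H(e^\perp)$. Given the restriction of $H$ to $e^\perp$, this distance is the norm of a $d$-dimensional Gaussian vector with covariance $tI$. Its density is at most $(2\pi t)^{-d/2}$, so $\PP(r^2\leq x)\leq(Cx/(td))^{d/2}$.

Let $g$ be an independent standard Gaussian vector in $\R^N$. Since $\E|g|^d\leq(N+d)^{d/2}\leq(2M)^{d/2}$, conditioning on $g$ gives
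\begin{equation}\label{eq:test}
\PP\big(\langle g,Sg\rangle\geq u/4\big)\leq\big(CM/(utd)\big)^{d/2}.
\end{equation}
Now condition on $H$. By the Paley--Zygmund inequality, $\langle g,Sg\rangle\geq\frac12\Tr S$ with probability at least $1/12$. Also $\langle g,Sg\rangle\geq d\|S\|$ with probability at least $\PP(g_1^2\geq d)\geq c^d$. As $\Theta(H)\leq2\max(\Tr S,d\|S\|)$, we have $\langle g,Sg\rangle\geq\Theta(H)/4$ with conditional probability at least $c^d$. The left side of \eqref{eq:test} is thus at least $c^d\,\PP(\Theta(H)\geq u)$.
\end{proof}

\end{document}
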